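\documentclass[letterpaper,12pt]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Sp}{\mathrm{Sp}(6,\mathbb{R})}

\begin{document}
\title{$SE_2(3)$ based Stability and Smoothing Theory for Unaided Inertial Navigation: Exact Growth Rates and the Critical Speed on a Sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}\newline
This paper determines how fast the error of an unaided inertial navigation system can grow when the vehicle manoeuvres arbitrarily. For the linearized error at constant altitude in an inverse-square field, we find in closed form all Lyapunov exponents that occur under a given bound on the inertial speed. There is a critical speed, about $0.8622$ times the circular orbital speed. Up to this speed, the vertical channel diverges exponentially along every route. Under any larger speed bound, every symplectic matrix is the error transition matrix of some route, and along some smooth routes all linearized errors stay bounded. Below the critical speed we also prove a nonlinear estimate for the right-invariant $SE_2(3)$ error. It holds for errors of any size, provided that the motion stays in a sufficiently thin shell and the field is sufficiently close to inverse-square. It shows that a smoother which knows only the initial state, the inertial record, and bounds on altitude, speed and sensor errors is free of the vertical divergence. Apart from an end effect that decays exponentially with the lag, its error bound grows at a rate that can be taken arbitrarily close to the largest horizontal exponent. At $790$ m/s this exponent is about $370$ times smaller than the vertical one. No causal filter has this property.
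\vspace{2ex}

\noindent{\bf Key Words}\newline
$SE_2(3)$ matrix Lie group, unaided inertial navigation, gravity perturbation, vertical channel, Schuler oscillation, Lyapunov exponent, smoothing

\section{Introduction}
The stability of an inertial navigation system (INS) is usually discussed for a vehicle at rest. In that case the horizontal errors oscillate at the Schuler frequency $\omega_s$~\cite{schuler}, and the vertical error grows like $e^{\sqrt2\omega_st}$~\cite{groves}. This does not settle the question for a moving vehicle. Motion couples the channels through time-varying coefficients, and frozen eigenvalues do not decide the stability of such a system.

Andreev separated the linearized error equations into a translational group and an attitude group, and studied them for special motions such as rest, uniform motion along a parallel, and Keplerian flight~\cite{andreev}. Britting analyzed the stabilization of the vertical error by an altimeter~\cite{britting}. Barrau and Bonnabel showed that in uniform gravity the invariant errors on $SE_2(3)$ obey exact autonomous equations~\cite{barrau}, and Brossard et al.\ included the Earth's rotation through an auxiliary velocity~\cite{brossard}. Luo et al.\ derived $SE_2(3)$ error models for four error definitions in Earth-referenced frames, and proposed a smoother based on them~\cite{luo}. They observed that the right-invariant models contain no specific force. Their transition matrices omit the gravity perturbation. Recently, Cui et al.~\cite{cui} and Hager and Bryne~\cite{hager} pointed out that position-dependent gravity breaks the autonomy of the error.

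The framework of~\cite{luo} suggests two questions. What are the error dynamics along an arbitrary route once the omitted term is restored? What can a smoother then do that a filter cannot? The right-invariant error suits both, because in a central field the restored term removes the attitude error from the velocity equation exactly. Our contributions are the following. Speeds are relative to inertial space and in units of the circular orbital speed, and rates are in units of $\omega_s$.
\begin{enumerate}
\item For the linearized error at constant altitude in an inverse-square field, we determine all Lyapunov exponents over all routes of speed at most $V$ (Theorem~\ref{th:spec}). Below a critical speed $V_*\approx0.8622$, this gives the least vertical growth rate $\gamma_+(V)$ and the greatest horizontal growth rate $\gamma_-(V)$. No bound on acceleration is assumed.
\item In the same setting, we prove that some route of speed at most $V$ stabilizes the INS if and only if $V>V_*$ (Theorems~\ref{th:spec} and~\ref{th:control}). With arbitrary changes of altitude, instability persists up to $0.8$ times the local circular speed (Proposition~\ref{pr:alt}).
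\item For $V<V_*$, a sufficiently thin shell and a sufficiently small departure from the inverse-square field, we prove a smoothing estimate for the nonlinear equations with errors of any size. Its range of rates cannot be widened, except possibly for its endpoints (Theorem~\ref{th:smooth}). We also show that, in the worst case, the inertial record soon tells a causal filter nothing about altitude (Proposition~\ref{pr:filter}).
\end{enumerate}

To our knowledge, the sharp rates for arbitrary routes, the critical speed and the nonlinear estimate are new. The general methods are known. Indefinite quadratic forms were used to prove hyperbolicity and dominance by Lewowicz~\cite{lewowicz}, Wojtkowski~\cite{wojtkowski}, and Forni and Sepulchre~\cite{forni}. Matching a quadratic certificate with a rotating perturbation recalls the complex stability radius of Hinrichsen and Pritchard~\cite{hinrichsen}. The link between Lyapunov spectra and controllability on projective space is developed by Colonius and Kliemann~\cite{colonius}. Integrating an unstable component backward is the standard device of exponential dichotomy and shadowing~\cite{coppel,palmer}.

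Section 2 fixes the notation, and Section 3 derives the error equations. The growth rates are found in Section 4, and speeds above the critical one are treated in Section 5. Section 6 is devoted to smoothing. Section 7 concludes.

\section{Preliminaries}
\subsection{Units and the gravitational vector}
Let $R$ be a reference radius and $\mu$ the gravitational parameter. We take $R=\mu=1$. The unit of time is then $1/\omega_s=\sqrt{R^3/\mu}$ and the unit of speed is $\sqrt{\mu/R}$. For the Earth these are about $805$ s and $7.91$ km/s. In the Earth-centered inertial frame the gravitational vector is
\begin{equation}
G(t,r)=G_0(r)+G_1(t,r),\qquad G_0(r)=-r/|r|^3,
\end{equation}
where $G_1$ is the departure from the inverse-square field. Its dependence on $t$ allows for the Earth's rotation. The altitude is $h=|r|-1$. Vector norms are Euclidean and matrix norms are operator norms.

\subsection{Navigation equations on $SE_2(3)$}
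A \emph{motion} is an absolutely continuous solution of
\begin{equation}\label{nav}
\dot C=C(\omega\times),\qquad \dot v=Cf+G(t,r),\qquad \dot r=v,
\end{equation}
where $C\in SO(3)$ is the attitude, and the angular rate $\omega$ and the specific force $f$ are locally integrable. For two motions, one marked by a tilde, the state and the right-invariant error are
\begin{equation}
\mathcal X=\begin{bmatrix}C&v&r\\0&1&0\\0&0&1\end{bmatrix},\qquad
\tilde{\mathcal X}\mathcal X^{-1}=\begin{bmatrix}E&\eta_v&\eta_r\\0&1&0\\0&0&1\end{bmatrix},
\end{equation}
where $E=\tilde CC^T$, $\eta_v=\tilde v-Ev$ and $\eta_r=\tilde r-Er$. We put $|\eta|=(|\eta_r|^2+|\eta_v|^2)^{1/2}$.

\begin{remark}
Passing to the Earth-fixed state $(C_b^e,v_{ib}^e,r_{ib}^e)$ of~\cite{luo} only rotates $\eta_r$ and $\eta_v$. Our speed $|v|$ is the length of the auxiliary velocity $v_{eb}^e+\omega_{ie}^e\times r_{eb}^e$.
\end{remark}

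\subsection{Lyapunov exponents and three known results}
The Lyapunov exponent of a nonzero solution $z$ of a linear system is $\chi(z)=\limsup_{t\to\infty}t^{-1}\log|z(t)|$. The solutions with $\chi<\lambda$, together with zero, form a subspace. Its dimension is the number of exponents below $\lambda$, counted with multiplicity.

The following results are used in Section 5 only.
\begin{itemize}
\item[(K)] If a set of matrices $F$ generates the Lie algebra of a matrix Lie group, then the semigroup generated by the $e^{tF}$, $t\ge0$, has interior points in that group arbitrarily close to the identity (Krener~\cite{krener}).
\item[(B)] If a real matrix maps a closed convex cone into itself, and the cone has interior points and contains no line, then the spectral radius of the matrix is one of its eigenvalues (Birkhoff~\cite{birkhoff}).
\item[(ST)] In a connected noncompact simple Lie group with finite center, a subsemigroup with interior points that acts transitively on a nontrivial flag manifold is the whole group (San Martin and Tonelli~\cite{sanmartin}). We apply this to $\Sp$ and its flag manifold $\mathbb{RP}^5$.
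\end{itemize}

\section{$SE_2(3)$ based error equations with the gravity perturbation}
\subsection{Exact right-invariant error equations}
Put $\delta\omega=\tilde\omega-\omega$, $\delta f=\tilde f-f$ and $\nu=\tilde C\delta\omega$. Differentiating the error along (\ref{nav}) gives
\begin{equation}\label{exact}
\begin{aligned}
\dot E&=(\nu\times)E,\\
\dot\eta_r&=\eta_v-\nu\times Er,\\
\dot\eta_v&=G(t,\tilde r)-EG(t,r)+\tilde C\delta f-\nu\times Ev.
\end{aligned}
\end{equation}

\begin{lemma}\label{le:secant}
Let $m=(\tilde r+Er)/2$. Then
\begin{equation}\label{mid}
m\cdot\eta_r=\tfrac12(|\tilde r|^2-|r|^2),\qquad |m|^2=\tfrac12(|\tilde r|^2+|r|^2)-\tfrac14|\eta_r|^2,
\end{equation}
and for some $\rho$ between $|r|$ and $|\tilde r|$,
\begin{equation}\label{secant}
G_0(\tilde r)-EG_0(r)=\Big(3\rho^{-5}mm^T-\tfrac12\big(|\tilde r|^{-3}+|r|^{-3}\big)I\Big)\eta_r.
\end{equation}
\end{lemma}
\begin{proof}
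Equation (\ref{mid}) follows from $|Er|=|r|$. With $k=|r|^{-3}$ and $\tilde k=|\tilde r|^{-3}$ we have
$\tilde k\tilde r-kEr=\frac12(\tilde k+k)\eta_r+(\tilde k-k)m$.
The mean value theorem for $s\mapsto(2s)^{-3/2}$ and (\ref{mid}) give $\tilde k-k=-3\rho^{-5}\,m\cdot\eta_r$.
\end{proof}

\begin{remark}
The right-invariant models of~\cite{luo} contain a term $G\times\phi$, where $\phi$ is the attitude error. By (\ref{secant}), the gravity perturbation cancels this forcing term for a misalignment of any size. To first order, this is the classical separation of the error equations~\cite{andreev}.
\end{remark}

\subsection{Linearized error equations in the free-azimuth frame}
Take $G_1=0$ and exact sensors. A \emph{route of speed at most $V$} is a Lipschitz curve $u$ on the unit sphere with $|\dot u|\le V$. Every smooth route is the position of a motion, for a suitable specific force. Along a route, the linearization of (\ref{exact}) consists of a constant attitude error and
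\begin{equation}\label{jacobi}
\ddot\xi=(3uu^T-I)\xi,
\end{equation}
where $(\xi,\dot\xi)$ is the linearization of $(\eta_r,\eta_v)$.

Complete $u$ to an orthonormal frame $(u,t_1,t_2)$ that does not turn about $u$, so that $\dot u=w_1t_1+w_2t_2$ and $\dot t_j=-w_ju$. Every measurable $w=(w_1,w_2)$ with $|w|\le V$ comes from a route. Let $a,b\in\mathbb R$ be the components of $\xi,\dot\xi$ along $u$, and let $x,y\in\mathbb R^2$ be their components along $(t_1,t_2)$. Equation (\ref{jacobi}) becomes
\begin{equation}\label{sys}
\dot a=b+w\cdot x,\qquad \dot b=2a+w\cdot y,\qquad \dot x=y-aw,\qquad \dot y=-x-bw.
\end{equation}
We write this as $\dot z=F(w)z$, where $z=(a,b,x,y)$. The map $J(a,b,x,y)=(a,-b,x,-y)$ reverses time, in the sense that
\begin{equation}\label{rev}
JF(w)J=-F(-w).
\end{equation}

\begin{remark}
Along a motion with bounded position and velocity, the linearizations of the four invariant errors of~\cite{luo} and of the additive error are related by bounded matrices with bounded inverses. They all have the same nine exponents, namely three zeros and the six exponents of (\ref{sys}).
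\end{remark}

\section{Exact growth rates for arbitrary routes}
\subsection{The speed function and the critical speed}
Let $\gamma_0>0$ be given by $\gamma_0^2=(19+\sqrt{73})/16$, and define
\begin{equation}\label{N}
N(\gamma)=\begin{cases}
\frac43\gamma(2-\gamma^2)\big(\sqrt{1+\gamma^2}-\gamma\big),&0\le\gamma\le\gamma_0,\\[1ex]
\frac12\big(\sqrt{9+8\gamma^2}-1-2\gamma^2\big),&\gamma_0\le\gamma\le\sqrt2.
\end{cases}
\end{equation}
This will turn out to be the least squared speed at which the exponent $\gamma$ can occur. For $0<\gamma<\sqrt2$, both branches are values of
\begin{equation}
N_\beta(\gamma)=(2-\gamma^2)\,\frac{1+2\gamma\beta-\beta^2}{2+2\gamma\beta+\beta^2},\qquad\beta>0.
\end{equation}

For the first branch, put $\beta_0=\sqrt{1+\gamma^2}-\gamma$ and $q=\beta_0^2$. Then $q\in(0,1)$ decreases with $\gamma$, and $2\gamma\beta_0=1-q$. Hence
\begin{equation}\label{q}
\gamma^2=\frac{(1-q)^2}{4q},\qquad N_{\beta_0}(\gamma)=\frac23(1-q)(2-\gamma^2)=\frac16\Big(q^2-11q+11-\frac1q\Big),
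\end{equation}
and $N_{\beta_0}(\gamma)$ is the first expression in (\ref{N}).

For the second branch, let $\beta_1$ be the positive root of $2\gamma\beta^2+3\beta-\gamma$. Substitute $\gamma=3\beta_1/(1-2\beta_1^2)$ and $\sqrt{9+8\gamma^2}=3+4\gamma\beta_1$. Then $N_{\beta_1}(\gamma)$ and the second expression in (\ref{N}) both equal $(1-8\beta_1^2)(1+\beta_1^2)/(1-2\beta_1^2)^2$. Moreover,
\[
2\gamma\beta_0^2+3\beta_0-\gamma=\frac{-2q^2+9q-1}{2\beta_0}.
\]
Thus $\beta_1\ge\beta_0$ exactly when $q\le q_0=(9-\sqrt{73})/4$, that is, when $\gamma\ge\gamma_0$. At $\gamma_0$ we have $\beta_1=\beta_0$, so the branches agree there.

The second branch is strictly decreasing. By (\ref{q}), the first is strictly concave in $q$, with derivative $(2q^3-11q^2+1)/(6q^2)$. Let $q_*\approx0.3104$ be the root of $2q^3-11q^2+1$ in $(q_0,1)$, and set
\begin{equation}\label{crit}
\gamma_*=\frac{1-q_*}{2\sqrt{q_*}}\approx0.6189,\qquad V_*=\sqrt{N(\gamma_*)}\approx0.8622.
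\end{equation}
Then $N$ increases strictly from $0$ to $V_*^2$ on $[0,\gamma_*]$ and decreases strictly to $0$ on $[\gamma_*,\sqrt2]$. For $0<V\le V_*$, let $\gamma_-(V)\le\gamma_+(V)$ be the solutions of $N(\gamma)=V^2$.

\begin{theorem}\label{th:spec}
Consider the linearized constant-altitude equation (\ref{sys}), and let $V>0$.
\begin{enumerate}
\item[(a)] A number $\chi$ is a Lyapunov exponent along some route of speed at most $V$ if and only if $|\chi|\le\sqrt2$ and $N(|\chi|)\le V^2$.
\item[(b)] If $V<V_*$, then along every such route the exponents $\chi_1\ge\dots\ge\chi_6$ satisfy
\[
\chi_1\ge\gamma_+(V),\qquad |\chi_j|\le\gamma_-(V)\ \ (2\le j\le5),\qquad \chi_6\le-\gamma_+(V).
\]
\item[(c)] If $V\le V_*$, then along every such route the solution with $z(0)=(1,1,0,0)$ satisfies $a(t)b(t)\ge e^{2\gamma_+(V)t}$ for all $t\ge0$.
\end{enumerate}
\end{theorem}

\begin{remark}
As $V\to0$, $\gamma_-(V)\sim\frac38V^2$. So the Schuler oscillation can be made to grow exponentially at any nonzero speed, but only slowly. For $V=0.1$, about $790$ m/s, we get $\gamma_+\approx1.408$ and $\gamma_-\approx0.00376$. On every such route the vertical time constant is below $9.6$ minutes, and the other errors cannot grow with a time constant below $59$ hours. The critical speed is about $6.82$ km/s.
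\end{remark}

\subsection{A quadratic form for all routes}
For $\beta>0$ define
\begin{equation}
Q_\beta(z)=2\beta ab-\beta^2|x|^2-|y|^2.
\end{equation}
This form has one positive direction and five negative ones.

\begin{lemma}\label{le:cone}
Let $0<\gamma<\sqrt2$.
\begin{enumerate}
\item[(a)] If $V^2\le N(\gamma)$, there is $\beta>0$ such that $\dot Q_\beta\ge2\gamma Q_\beta$ along (\ref{sys}) whenever $|w|\le V$.
\item[(b)] If $V^2<N(\gamma)$, there are $\beta,c>0$ such that $\dot Q_\beta\ge2\gamma Q_\beta+c|z|^2$ whenever $|w|\le V$.
\end{enumerate}
\end{lemma}
\begin{proof}
From (\ref{sys}),
\[
\dot Q_\beta=4\beta a^2+2\beta b^2+2(1-\beta^2)\,x\cdot y+2(b+\beta a)\,w\cdot(y+\beta x).
\]
Put $\kappa=(1-\beta^2)/(2\beta)$, $p=b+\beta a$ and $P=2a^2-2\gamma ab+b^2$. Then
\begin{equation}\label{id}
\dot Q_\beta-2\gamma Q_\beta=2\beta P+(\gamma+\kappa)|y+\beta x|^2+(\gamma-\kappa)|y-\beta x|^2+2p\,w\cdot(y+\beta x).
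\end{equation}
The form $P$ is positive definite, and the Cauchy--Schwarz inequality gives
\[
p^2\le\frac{2+2\gamma\beta+\beta^2}{2-\gamma^2}\,P.
\]
Suppose $N_\beta(\gamma)>0$, so that $2\beta(\gamma+\kappa)=1+2\gamma\beta-\beta^2>0$. Completing the square in (\ref{id}) gives
\begin{equation}\label{sos}
\dot Q_\beta-2\gamma Q_\beta\ge2\beta\Big(1-\frac{|w|^2}{N_\beta(\gamma)}\Big)P+(\gamma+\kappa)\Big|y+\beta x+\frac{pw}{\gamma+\kappa}\Big|^2+(\gamma-\kappa)|y-\beta x|^2.
\end{equation}
The number $\kappa$ decreases strictly with $\beta$ and equals $\gamma$ at $\beta_0$. For (a), take $\beta=\max(\beta_0,\beta_1)$. Then $N_\beta(\gamma)=N(\gamma)$ and all three terms are nonnegative. For (b), take $\beta$ slightly larger. The three coefficients are then positive, so the right side vanishes only at $z=0$. Compactness of $\{|z|=1,\ |w|\le V\}$ gives $c$.
\end{proof}

\subsection{Uniform motion along a circle}\label{se:circle}
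Let $u$ rotate at rate $\Omega$ about a fixed unit vector $n$, at an angle $\theta$ from it. The speed is $U=\Omega\sin\theta$, and every pair $\Omega\ge U>0$ occurs. These are the classical constant-coefficient cases~\cite{andreev}. In the co-rotating frame $(u,\dot u/U,u\times\dot u/U)$, the components of $(\xi,\dot\xi)$ obey a linear equation with a constant matrix $M$. Its characteristic polynomial is $\det\big((sI+\Omega\, n\times)^2+I-3uu^T\big)$.

Put $Y=s^2$ and $d=\Omega^2-1$. The matrix $(sI+\Omega\,n\times)^2+I$ has the eigenvalue $Y+1$ along $n$. Its other eigenvalues are $Y-d\pm2is\Omega$, with product $\Pi=(Y+d)^2+4Y$. By the rank-one determinant formula, the characteristic polynomial is
\begin{equation}\label{char}
\begin{aligned}
\psi(Y)&=(Y+1)\Pi-3\Pi\cos^2\theta-3(Y+1)(Y-d)\sin^2\theta\\
&=(Y-2)\big((Y+d)^2+4Y\big)+3U^2(3Y+d),
\end{aligned}
\end{equation}
where $\Pi-(Y+1)(Y-d)=(1+d)(3Y+d)$ was used.

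\begin{lemma}\label{le:circle}
(a) For $0<\gamma<\sqrt2$ there is a circle with $U^2=N(\gamma)$ for which $\pm\gamma$ are eigenvalues of $M$.

(b) For $V>V_*$ there is a circle with $U\le V$ for which the eigenvalues of $M$ with the largest real part are not real.
\end{lemma}
\begin{proof}
(a) For $\gamma\ge\gamma_0$ take a great circle, so that $d=U^2-1$. Then
\[
\psi(Y)=(Y+1)\big(U^4+(2Y+1)U^2+(Y-2)(Y+1)\big),
\]
and the second factor vanishes for $Y=\gamma^2$ and $U^2=N(\gamma)$.

For $\gamma\le\gamma_0$ take $U^2=N(\gamma)$ and $d=1-q-\gamma^2$. This circle exists, because (\ref{q}) gives
\begin{equation}\label{exist}
\Omega^2-U^2=\frac{(1+q)(-2q^2+9q-1)}{12q}\ge0.
\end{equation}
At $Y=\gamma^2$ we have $\Pi=(1-q)^2(1+q)/q$ and $3Y+d=(1-q)(1+q)/(2q)$. Substituting these and (\ref{q}) into (\ref{char}) gives
\begin{equation}\label{double}
\psi(\gamma^2)=0,\qquad \psi'(\gamma^2)=\Pi-4q(2-\gamma^2)=\frac{2q^3-11q^2+1}{q}.
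\end{equation}

(b) Start from the circle just constructed for $\gamma_*$. It has $d\approx0.307>0$, and $\Omega>U$ by (\ref{exist}). By (\ref{double}), $\gamma_*^2$ is a double root of the monic cubic $\psi$. The roots sum to $-2(1+d)$, so the third root is negative and $\psi\ge0$ on $[0,\infty)$.

Now increase $U$ slightly with $\Omega$ fixed. By (\ref{char}), $\psi$ becomes strictly positive on $[0,\infty)$. The two roots near $\gamma_*^2$ are therefore not real, while the third stays negative. So $M$ has a purely imaginary pair of eigenvalues and four nonreal eigenvalues near $\pm\gamma_*$.
\end{proof}

\subsection{The proof of Theorem~\ref{th:spec}}
The function $W=2|\xi|^2+|\dot\xi|^2$ satisfies $|\dot W|=2|\dot\xi^T(I+3uu^T)\xi|\le8|\xi||\dot\xi|\le2\sqrt2\,W$. Hence all exponents lie in $[-\sqrt2,\sqrt2]$. Rest gives the exponents $0$ and $\pm\sqrt2$, and Lemma~\ref{le:circle}(a) gives all the others listed in (a).

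To exclude the remaining values, suppose that a nondegenerate quadratic form $Q$ with $k$ negative directions satisfies
\begin{equation}\label{gen}
\dot Q\ge2\lambda Q+c|z|^2,\qquad c>0.
\end{equation}
If $Q(z(t))>0$ at some time, then $Q$ is afterwards at least a positive multiple of $e^{2\lambda t}$, so $\chi(z)\ge\lambda$. Otherwise integration gives $c\int_0^\infty e^{-2\lambda t}|z|^2dt\le-Q(z(0))$. Since the coefficients of (\ref{sys}) are bounded, this implies $\chi(z)\le\lambda$. Inequality (\ref{gen}) survives a small change of $\lambda$ with a smaller $c$. Therefore $\chi(z)>\lambda$ in the first case and $\chi(z)<\lambda$ in the second, and $\lambda$ is not an exponent.

The initial values with $\chi<\lambda$ form a subspace on which $Q\le0$, so its dimension is at most $k$. Conversely, take a $k$-dimensional subspace on which $Q\le0$ and carry it back from time $T$ to time $0$. The resulting solutions have $Q\le0$ on $[0,T]$. A limit of these subspaces along a sequence $T\to\infty$ consists of solutions with $Q\le0$ for all time. So exactly $k$ exponents lie below $\lambda$.

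Let $N(\gamma)>V^2$. By Lemma~\ref{le:cone}(b), inequality (\ref{gen}) holds for $Q=Q_\beta$ with $\lambda=\gamma$ and $k=5$. By (\ref{rev}), it also holds for $Q=-Q_\beta\circ J$ with $\lambda=-\gamma$ and $k=1$. This proves (a) and (b).

For (c), apply Lemma~\ref{le:cone}(a) with $\gamma=\gamma_+(V)$. It gives $2\beta ab\ge Q_\beta(z(t))\ge2\beta e^{2\gamma t}$. \qed

\subsection{Varying altitude and non-central gravitation}
The same form gives explicit bounds in more general settings. These bounds are not claimed to be sharp.

\begin{proposition}\label{pr:alt}
Let $r(t)\ne0$ be any trajectory with $|\dot r|\le0.8\,|r|^{-1/2}$, and let $u=r/|r|$. The linearized error equation $\ddot\xi=|r|^{-3}(3uu^T-I)\xi$ has a solution with
\[
(u\cdot\xi)(u\cdot\dot\xi)\ge\exp\Big(\frac32\int_0^t|r|^{-3/2}ds\Big).
\]
\end{proposition}
\begin{proof}
Use the time $d\tau=|r|^{-3/2}dt$, and form $z$ from $|r|^{-3/4}\xi$ and $|r|^{3/4}\dot\xi$. This leaves the product $ab$ unchanged. Let $w$ represent $du/d\tau$ and put $\sigma=d\log|r|/d\tau$. Then $|w|^2+\sigma^2=|r||\dot r|^2\le0.64$. The equation for $z$ is (\ref{sys}) with the extra term $\frac34\sigma(-a,b,-x,y)$. This adds $-\frac32\sigma(y+\beta x)\cdot(y-\beta x)$ to (\ref{id}).

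Take $\gamma=3/4$ and $\beta=2/3$, so that $\gamma+\kappa=7/6$, $\gamma-\kappa=1/3$ and $N_\beta(\gamma)=161/248$. Completing the square in $y-\beta x$ replaces $7/6$ by $7/6-27\sigma^2/16$. The proof of (\ref{sos}) then gives $dQ_\beta/d\tau\ge2\gamma Q_\beta$ as soon as
\[
|w|^2<\frac{161}{248}\Big(1-\frac{81}{56}\sigma^2\Big)=\frac{161}{248}-\frac{1863}{1984}\sigma^2.
\]
The right side exceeds $0.64-\sigma^2$, so this always holds. We conclude as in Theorem~\ref{th:spec}(c).
\end{proof}

\begin{remark}
Suppose that the matrix in (\ref{jacobi}) is perturbed by any measurable matrix of norm at most $\varepsilon$. For $\beta=1$, this lowers (\ref{id}) by at most $\varepsilon(2a^2+|x|^2+|y|^2)$. The same completion of squares gives (\ref{gen}) with $\lambda=\gamma$ whenever $\varepsilon<2\gamma$ and
\[
V^2<\frac{(2\gamma-\varepsilon)(2-\varepsilon-\gamma^2)}{3-\varepsilon+2\gamma}.
\]
For $\varepsilon=0.03$ and $V=0.13$, about $1$ km/s, this holds at $\gamma=0.03$ and at $\gamma=1.38$. Along every such route, one exponent then exceeds $1.38$ and the other five are below $0.03$.
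\end{remark}

\section{Stabilization above the critical speed}
\begin{theorem}\label{th:control}
Let $V>V_*$. Every matrix in $\Sp$ is the transition matrix of (\ref{sys}) over some finite route of speed at most $V$. There is a smooth route of speed at most $V$, with periodic $w$, along which all solutions of (\ref{sys}) are bounded.
\end{theorem}

Together with Theorem~\ref{th:spec}, this shows that the least attainable value of $\chi_1$ is $\gamma_+(V)\ge\gamma_*$ for $V\le V_*$, and is zero for $V>V_*$. It therefore jumps at the critical speed.

\subsection{The semigroup of transition matrices}
With the Poisson brackets $\{a,b\}=1$ and $\{x_j,y_k\}=\delta_{jk}$, system (\ref{sys}) has the Hamiltonian $\mathcal H_0+w_1\mathcal H_1+w_2\mathcal H_2$, where
\[
\mathcal H_0=\tfrac12(b^2-2a^2+|x|^2+|y|^2),\qquad \mathcal H_j=bx_j-ay_j.
\]
The transition matrices of all finite routes of speed at most $V$ thus form a semigroup $S\subset\Sp$.

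Consider the span of $ax_j,ay_j,bx_j,by_j$. On it, the bracket with $\mathcal H_0$ has the four distinct eigenvalues $\pm\sqrt2\pm i$, with eigenvectors $(b\pm\sqrt2a)(x_j\pm iy_j)$. The function $\mathcal H_j$ has a nonzero component along each of them. So the Lie algebra generated by $\mathcal H_0,\mathcal H_1,\mathcal H_2$ contains this span. It then contains
\[
\begin{gathered}
\{ax_j,ay_j\}=a^2,\qquad\{bx_j,by_j\}=b^2,\qquad\{a^2,b^2\}=4ab,\\
\{ax_j,bx_k\}=x_jx_k,\qquad\{ay_j,by_k\}=y_jy_k,\qquad\{ax_j,by_k\}=x_jy_k+\delta_{jk}ab,
\end{gathered}
\]
and hence every quadratic form. By (K), the identity lies in the closure of $\operatorname{int}S$. Note also that a product of elements of $S$ lies in $\operatorname{int}S$ if one factor does.

The semigroup has two symmetries. Let $O\in O(2)$ act by $(a,b,x,y)\mapsto(a,b,Ox,Oy)$. Replacing $w$ by $Ow$ shows that $OSO^{-1}=S$. Replacing $w(t)$ by $-w(T-t)$ and using (\ref{rev}) shows that $Jg^{-1}J\in S$ for every $g\in S$.

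\subsection{The proof of Theorem~\ref{th:control}}
Let $z_\pm=(1,\pm\sqrt2,0,0)$. Write $[p_+,p_-,\zeta]$ for the vector $p_+z_++p_-z_-+(0,0,\zeta)$, where $\zeta=(x,y)$. Resting for a time $t$ multiplies $p_\pm$ by $e^{\pm\sqrt2t}$ and rotates $\zeta$ with period $2\pi$. The map $J$ exchanges $z_+$ and $z_-$. Define
\[
\mathcal R=\{\lambda gz_+:\ g\in\operatorname{int}S,\ \lambda\ne0\}.
\]
This set is open, since $\Sp$ is transitive on nonzero vectors. It is invariant under $S$ and under $O(2)$.

\emph{Step 1: some $g\in S$ has $p_+(gz_+)<0$.} Suppose not. Then the closed convex cone $\mathcal K$ generated by $Sz_+$ lies in $\{p_+\ge0\}$. It has interior points and is invariant under $S$ and $O(2)$. The proper subspace $\mathcal K\cap(-\mathcal K)$ is invariant under $S$, hence under the group $\Sp$ that $S$ generates, so it is zero.

Take the circle of Lemma~\ref{le:circle}(b). Its co-rotating frame differs from the free-azimuth frame by a rotation about $u$. So $e^{tM}$ is the product of an element of $O(2)$ and an element of $S$, and it preserves $\mathcal K$. For small $t>0$ its eigenvalues of largest modulus are not real. This contradicts (B).

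\emph{Step 2: $z_-\in\mathcal R$.} Choose $g_0\in\operatorname{int}S$ so close to the identity that $p_+(g_0z_+)>0$ and $p_+(gg_0z_+)<0$. Follow the route that produces $g$, starting from $g_0z_+$. At some moment $p_+$ vanishes, so $\mathcal R$ contains a point $[0,c,\zeta]$.

Resting for a quarter period changes the sign of $x\cdot y$. After a suitable rest we may therefore assume $x\cdot y=0$. Then some $O\in O(2)$ has $Ox=x$ and $Oy=-y$, and
\[
[c,0,\zeta]=JO[0,c,\zeta]\in J\mathcal R.
\]
Let $t$ be a large multiple of $2\pi$. Since $\mathcal R$ is open, it contains $[ce^{-\sqrt2t},c,\zeta]$. Resting for the time $t$ carries this point to $[c,ce^{-\sqrt2t},\zeta]$, which lies in the open set $J\mathcal R$. So $\mathcal R$ contains a point of the form $\lambda Jg_1z_+=\lambda Jg_1Jz_-$ with $g_1\in S$. Applying $Jg_1^{-1}J\in S$ gives $z_-\in\mathcal R$.

\emph{Step 3: $S$ is transitive on $\mathbb{RP}^5$.} If $p_-(z)\ne0$, the line of $e^{-tF(0)}z$ tends to that of $z_-$. Hence $e^{-tF(0)}z\in\mathcal R$ for large $t$, and so $z\in\mathcal R$. Thus $\mathcal R$ is dense.

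Now let $z$ and $z'$ be any nonzero vectors. The open set $\mathcal R'=\{\lambda g^{-1}z':g\in\operatorname{int}S,\ \lambda\neq0\}$ meets $\mathcal R$, and so it contains $z_+$. The open set $(\operatorname{int}S)z$ contains a point with $p_+\ne0$. A long rest brings the line of this point close to that of $z_+$, hence into $\mathcal R'$. So an element of $S$ maps the line of $z$ to the line of $z'$. By (ST), $S=\Sp$.

\emph{Step 4: a stable route.} Take a route of duration $T$ whose transition matrix has six distinct eigenvalues of modulus one. All nearby symplectic matrices have this property, because their spectra are invariant under $\lambda\mapsto1/\bar\lambda$. Approximate $w$ in $L^1$ by a smooth function bounded by $V$ and supported in $(0,T)$, and repeat it periodically. The powers of the resulting transition matrix are bounded, and so are all solutions. \qed

\section{$SE_2(3)$ based smoothing without aiding}
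\subsection{The nonlinear estimate}
We return to the exact equations (\ref{exact}). A motion on $[0,T]$ is \emph{admissible} if $|h|\le H$ and $|v|\le V$ throughout. We assume that, on the shell $|h|\le H$ and for all $t$, the field $G_1$ is bounded by $\varepsilon$ and is $\varepsilon$-Lipschitz in $r$. For two motions put
\begin{equation}
D=|\delta\omega|+|\delta f|+\varepsilon\|E-I\|.
\end{equation}

\begin{theorem}\label{th:smooth}
Let $0<V<V_*$ and $\gamma_-(V)<\gamma_1<\gamma_2<\gamma_+(V)$. There are $\varepsilon_0,K>0$, depending only on $V,\gamma_1,\gamma_2$, with the following property. If $H,\varepsilon\le\varepsilon_0$, then for every $T$, every two admissible motions on $[0,T]$ and every $t\in[0,T]$,
\begin{equation}\label{main}
\begin{aligned}
|\eta(t)|\le K\Big(&e^{\gamma_1t}|\eta(0)|+\int_0^te^{\gamma_1(t-s)}D(s)\,ds\\
&+\int_t^Te^{-\gamma_2(s-t)}D(s)\,ds+e^{-\gamma_2(T-t)}|\tilde h(T)-h(T)|\Big).
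\end{aligned}
\end{equation}
Conversely, let $V,H>0$ and $\gamma_1<\gamma_2$ be arbitrary, and let $G_1=0$. If $(\gamma_1,\gamma_2)$ contains a number $\gamma\in(0,\sqrt2)$ with $N(\gamma)<V^2$, then no constant $K$ makes (\ref{main}) true for all $T$ and all admissible pairs.
\end{theorem}

No smallness of the initial errors or of the sensor errors is assumed. The usual errors follow from
\begin{equation}\label{usual}
\begin{gathered}
|\tilde h-h|\le|\eta_r|,\qquad|\tilde r-r|\le|\eta_r|+(1+H)\|E-I\|,\\
\|E(t)-I\|\le\|E(0)-I\|+\int_0^t|\delta\omega|\,ds.
\end{gathered}
\end{equation}

\subsection{A forward--backward estimate for the linear equation}
\begin{lemma}\label{le:green}
Let $V,\gamma_1,\gamma_2$ be as in the first part of Theorem~\ref{th:smooth}. There are $\varepsilon_1,K>0$ such that, for every $T$, every solution on $[0,T]$ of
\begin{equation}\label{pert}
\dot z=(F(w)+\Delta)z+\ell,\qquad|w(t)|\le V,\quad\|\Delta(t)\|\le\varepsilon_1,\quad\ell\in L^1,
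\end{equation}
satisfies
\[
|z(t)|\le K\Big(e^{\gamma_1t}|z(0)|+\int_0^te^{\gamma_1(t-s)}|\ell|\,ds+\int_t^Te^{-\gamma_2(s-t)}|\ell|\,ds+e^{-\gamma_2(T-t)}|a(T)|\Big).
\]
\end{lemma}
\begin{proof}
All constants below depend only on $V,\gamma_1,\gamma_2$. Let $Q^{(1)}$ and $Q^{(2)}$ be the forms given by Lemma~\ref{le:cone}(b) for $\gamma_1$ and $\gamma_2$. For small $\varepsilon_1$, the homogeneous equation still satisfies
\begin{equation}\label{two}
\dot Q^{(j)}\ge2\gamma_jQ^{(j)}+c|z|^2,\qquad j=1,2.
\end{equation}
Its coefficients are bounded, so $|z|$ changes by at most a constant factor over a unit time interval. Let $\mathcal W(t)$ be the hyperplane of values of the homogeneous solutions with $a(T)=0$. Let $\mathcal U(t)$ be the line spanned by the homogeneous solution that starts at $(1,1,0,0)$.

For a solution in $\mathcal W$, both forms are nonpositive at $T$. By (\ref{two}) they are nonpositive on $[0,T]$, and
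\[
c\int_s^Te^{-2\gamma_1(\tau-s)}|z(\tau)|^2d\tau\le-Q^{(1)}(z(s))\le K|z(s)|^2.
\]
Restricting the integral to $[t-1,t]$ when $t\ge s+1$, we obtain
\begin{equation}\label{fw}
|z(t)|\le Ke^{\gamma_1(t-s)}|z(s)|\qquad(s\le t,\ z\in\mathcal W).
\end{equation}

For a solution in $\mathcal U$, inequality (\ref{two}) gives
\begin{equation}\label{pos}
Q^{(2)}(z(t))\ge Q^{(2)}(z(0))+c\int_0^t|z|^2d\tau\ge c'|z(t)|^2.
\end{equation}
The last step uses the first term for $t\le1$ and the integral for $t\ge1$. We also have $Q^{(2)}(z(t))\ge e^{2\gamma_2(t-s)}Q^{(2)}(z(s))$. Together these give
\begin{equation}\label{bw}
|z(s)|\le Ke^{-\gamma_2(t-s)}|z(t)|\qquad(s\le t,\ z\in\mathcal U).
\end{equation}

The form $Q^{(2)}$ is at least $c'$ on unit vectors of $\mathcal U(t)$ and is nonpositive on $\mathcal W(t)$. Hence $\mathbb R^6=\mathcal U(t)\oplus\mathcal W(t)$, with uniformly bounded projections that commute with the homogeneous flow. Split a solution of (\ref{pert}) as $z=z_{\mathcal U}+z_{\mathcal W}$. The first component of $z_{\mathcal U}(T)$ is $a(T)$. Since $Q_\beta\le2\beta ab$, inequality (\ref{pos}) gives $|z_{\mathcal U}(T)|\le K|a(T)|$. The lemma follows by variation of constants, forward from $0$ for $z_{\mathcal W}$ using (\ref{fw}), and backward from $T$ for $z_{\mathcal U}$ using (\ref{bw}).
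\end{proof}

\subsection{The proof of Theorem~\ref{th:smooth}}
\emph{Step 1: moderate position errors.} Suppose that $|\eta_r|\le\alpha$ on $[0,T_1]$, where $\alpha,H\le1/4$. By (\ref{mid}), $|m|=1+O(H+\alpha^2)$. Here and below the implied constants are absolute. Take $u=m/|m|$ with its free-azimuth frame, and let $z$ consist of the components of $(\eta_r,\eta_v)$ in this frame. Then $|z|=|\eta|$, and $|\eta|\le4$ by admissibility.

We split the gravitational term of (\ref{exact}) as
\[
\big[G_0(\tilde r)-EG_0(r)\big]+\big[G_1(t,\tilde r)-G_1(t,Er)\big]+\big[G_1(t,Er)-EG_1(t,r)\big].
\]
By Lemma~\ref{le:secant}, the first bracket is $\big(3uu^T-I+O(H+\alpha^2)\big)\eta_r$. The second has length at most $\varepsilon|\eta_r|$, so it is a matrix of norm at most $\varepsilon$ applied to $\eta_r$. The third has length at most $3\varepsilon\|E-I\|$.

Next, $\dot m=\frac12(\tilde v+Ev+\nu\times Er)$. Put $w_j=\frac12t_j\cdot(\tilde v+Ev)$, so that $|w|\le V$. The rates of the frame are
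\[
t_j\cdot\dot u=w_j/|m|+O(|\delta\omega|).
\]
Since $z$ is bounded, the last term contributes $O(|\delta\omega|)$ to $\dot z$. Therefore $z$ satisfies (\ref{pert}) exactly, with $\|\Delta\|=O(H+\varepsilon+\alpha^2)$ and $|\ell|=O(D)$. Also $|a|=O(|\tilde h-h|)$ by (\ref{mid}).

Fix $\alpha$, and then $\varepsilon_0$, so small that $\|\Delta\|\le\varepsilon_1$. Lemma~\ref{le:green} gives (\ref{main}) on $[0,T_1]$, with $T_1$ in place of $T$ and with a constant $K_0\ge1$. Reduce $\varepsilon_0$ further so that $\varepsilon_0\le\alpha/(4K_0)$.

\emph{Step 2: arbitrary errors.} If $|\eta_r|<\alpha$ on $[0,T]$, we are done. Otherwise let $T_1$ be the first time with $|\eta_r|\ge\alpha$, and consider the nondecreasing function
\[
\Psi(t)=e^{\gamma_1t}|\eta(0)|+\int_0^te^{\gamma_1(t-s)}D(s)\,ds.
\]
We have $\alpha\le K_0(\Psi(T_1)+2H)$. This is Step 1 at $t=T_1$ if $T_1>0$, and it is immediate if $T_1=0$. Hence
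\[
\Psi(T_1)\ge\frac{\alpha}{2K_0}\ge2H.
\]
For $t\ge T_1$ it follows that $|\eta(t)|\le4\le(8K_0/\alpha)\Psi(t)$. For $t<T_1$ we use Step 1, whose terminal term is at most
\[
2He^{-\gamma_2(T_1-t)}\le e^{-\gamma_2(T_1-t)}\Psi(T_1)\le\Psi(t)+\int_t^{T_1}e^{-\gamma_2(s-t)}D(s)\,ds,
\]
because $\gamma_1<\gamma_2$. In both cases (\ref{main}) follows.

\emph{Step 3: the converse.} Take a motion along the circle of Lemma~\ref{le:circle}(a) for $\gamma$. Its speed is less than $V$, and (\ref{sys}) has a solution with $|z(t)|=e^{\gamma t}$. Perturb the initial position and velocity by $\lambda z(0)$, keeping the attitude and the inertial signals unchanged. For fixed $T$ and small $\lambda>0$, the perturbed motion is admissible and $D=0$. Dividing (\ref{main}) by $\lambda$ and letting $\lambda\to0$ gives, for $T=2t$,
\[
e^{\gamma t}\le K\big(e^{\gamma_1t}+e^{(2\gamma-\gamma_2)t}\big).
\]
This fails for large $t$. \qed

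\subsection{Comparison of smoothing and filtering}
Suppose that the true motion is admissible and that its initial state is known. Suppose also that the gyroscope and accelerometer records have errors of at most $\delta_g$ and $\delta_a$. As the smoothed estimate, take \emph{any} admissible motion with that initial state whose signals agree with the records to the same tolerances. The true motion is one such, so an estimate always exists.

Under the assumptions of the first part of Theorem~\ref{th:smooth}, equation (\ref{usual}) gives $D(s)\le2(\delta_a+\delta_g+\varepsilon\delta_gs)$. With the lag $L=T-t$, estimate (\ref{main}) then yields
\begin{equation}\label{cor}
|\tilde h(t)-h(t)|\le|\eta(t)|\le K'\Big((\delta_a+\delta_g+\varepsilon\delta_gt)(1+t)e^{\gamma_1t}+He^{-\gamma_2L}\Big),
\end{equation}
where $K'$ depends only on $V,\gamma_1,\gamma_2$. The fast rate now appears only as a rate of decay, although no altimeter is used. The lag is essential.

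\begin{proposition}\label{pr:filter}
Let $G_1=0$, $0<\delta_a\le H\le\min(1/2,V/3)$ and $T\ge\log(2+4H/\delta_a)$. Consider any estimator that uses the exact initial state and the inertial record on $[0,T]$, with accelerometer errors of at most $\delta_a$. Its worst-case error in $h(T)$ over admissible motions is at least $H$. For $0\le L\le T$, its worst-case error in $h(T-L)$ is at least $\frac12He^{-\sqrt2L}-\frac14\delta_a$.
\end{proposition}
\begin{proof}
Fix a unit vector $u$. Take the initial state $C=I$, $v=0$, $r=u$ and the record $\omega=0$, $f=u$. This record is consistent with the vertical motions $r=(1+h)u$ that rest until a time $t_0$ and afterwards have the specific force $(1\pm\delta_a)u$. After $t_0$, $|h|$ increases and
\[
\ddot h=1-(1+h)^{-2}\pm\delta_a,\qquad\dot h^2=\frac{2h^2}{1+h}+2\delta_a|h|.
\]
While $|h|\le H$, we have $h^2+\delta_a|h|\le\dot h^2\le6H^2\le V^2$. So $|h|$ reaches $H$ within the time $\operatorname{arcosh}(1+2H/\delta_a)\le T$. For each sign choose $t_0$ so that $h(T)=\pm H$. Both motions are admissible and give the same data, which proves the first claim.

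The rising motion satisfies $\dot h\le\sqrt2(h+\delta_a/2)$ on $[0,T]$. Hence $h(T-L)\ge He^{-\sqrt2L}-\delta_a/2$. The sinking motion has $h\le0$, and the second claim follows.
\end{proof}

\begin{remark}
The constant estimate $h=0$ already has worst-case error $H$. Thus, after a time of order $\log(H/\delta_a)$, no filter improves on it. For $G_1=0$ and $\delta_g\le\delta_a$, bound (\ref{cor}) with a sufficient lag stays far below $H$ for times of order $\gamma_1^{-1}\log(H/\delta_a)$ as $\delta_a\to0$. It is not a bound that is uniform in time.
\end{remark}

\section{Conclusions}
The gravity perturbation has been kept in the right-invariant $SE_2(3)$ error equations, and its effect has been determined for arbitrary manoeuvres. For the linearized error at constant altitude in an inverse-square field, the single function (\ref{N}) gives every possible growth rate. Its maximum gives the exact speed beyond which a route can stabilize the INS. Below that speed the vertical and horizontal rates are separated by a gap. In a sufficiently thin shell with nearly inverse-square gravitation, this gap lets a smoother remove the vertical divergence from the nonlinear equations without aiding.

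Some questions remain for future work. With free altitude, the threshold for instability on all trajectories has only been located between $0.8$ and $V_*$ times the local circular speed. The constants $\varepsilon_0$ and $K$ of Theorem~\ref{th:smooth} have not been evaluated. Finally, the smoother is defined by a feasibility problem, whose numerical solution is not studied here.

\end{document}
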